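# How Many Cancellations Does Online Selection over Time Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the prophet inequality over time problem (POT), a decision-maker sees $n$ values in sequence and commits to each accepted value for a number of periods of her choice. For IID values, Perez-Salazar and Verdugo found that the optimal asymptotic competitive ratio is about $0.609$. We determine how far this ratio can be raised if a commitment may be cancelled at most $r$ times. In the worst case over horizons and IID distributions, the optimal ratio is
$$1-\Theta\big(r^{-3/(2e)}e^{-r/e}\big)\qquad\text{as } r\to\infty .$$
Equivalently, $e\ln(1/\varepsilon)-\frac32\ln\ln(1/\varepsilon)+O(1)$ cancellations are necessary and sufficient for a ratio of $1-\varepsilon$.

The lower bound on the loss holds for long horizons and all randomized policies, even with a known distribution on $[0,1]$. The matching policy only compares values, and it works for arbitrary non-negative numbers in uniformly random order. Thus, in the worst case, knowing the distribution saves only a bounded number of cancellations. For independent non-identical values in a fixed order, we show that $o(\ln n)$ cancellations do not improve the asymptotic ratio $1/2$.

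## 1 Introduction

A prophet inequality compares an online decision-maker with a prophet who knows all values in advance. When one of $n$ independent non-negative values must be selected, the best competitive ratio is $1/2$ [Krengel and Sucheston, 1977; Samuel-Cahn, 1984]. For IID values it is about $0.745$ [Hill and Kertz, 1982; Kertz, 1986; Correa et al., 2021].

In the *prophet inequality over time* problem (POT) of Abels et al. [2023], accepting a value means signing a contract. The decision-maker chooses its length, earns the value in every period it covers, and cannot accept anything else until it ends. The prophet earns $\max\{X_1,\dots,X_t\}$ in period $t$. For IID values, Perez-Salazar and Verdugo [2024] proved that the best single-threshold ratio is $(1+e^{-2})/2$. They also characterized the optimal ratio for each $n$ by a convex program, and obtained the limit $\approx0.609$ numerically from a differential equation. For non-identical values, Cristi and Oren [2024] gave a $1/2$-competitive policy.

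These IID guarantees are optimal, so improving them requires relaxing the model. The benchmark suggests which relaxation to study. The running maximum depends only on the past, and a decision-maker who could abandon contracts at will would match the prophet exactly. The whole gap between $0.609$ and $1$ is therefore caused by commitment. We ask how much of it remains when at most $r$ contracts may be cancelled.

### 1.1 Our Contribution and Results

The answer is governed by
$$\delta_r=(r+1)^{-3/(2e)}\,e^{-r/e}.$$
Our bounds match up to absolute constants. We do not optimize these constants, and we do not compute the ratio for any particular small $r$.

**A lower bound for every policy.** Our main result is that, for every $r$ and every $n\ge C/\delta_r$, there is an explicit distribution on $[0,1]$ on which every policy with $r$ cancellations loses a fraction $c\,\delta_r$ of the prophet value (Theorem 2). The policy may know the distribution, randomize, and let contracts expire in order to switch for free.

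**A matching policy without distributional knowledge.** We give a randomized comparison-based policy that knows only $n$ and $r$. It loses at most a fraction $C\delta_r$ on any non-negative numbers in uniformly random order, and hence on IID values (Theorem 1). In both models, the number of cancellations needed to guarantee $1-\varepsilon$ for all horizons is therefore
$$e\ln(1/\varepsilon)-\tfrac32\ln\ln(1/\varepsilon)+O(1).$$
The same arguments show that the optimal failure probability in the secretary problem with $r+1$ choices is $\Theta(\delta_r)$ for long horizons (Corollary 2).

**No gain for non-identical values.** For independent values with different distributions in a fixed order, $o(\ln n)$ cancellations leave the worst-case ratio at $1/2+o(1)$ (Theorem 3).

| Values | Cancellations | Worst-case ratio | Source |
|---|---|---|---|
| IID, known distribution | $0$ | $\approx0.609$ as $n\to\infty$ | Perez-Salazar and Verdugo [2024] |
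| IID, known distribution | $r$ | $1-\Theta(\delta_r)$ | Theorems 1 and 2 |
| Unknown, random order | $r$ | $1-\Theta(\delta_r)$ | Theorems 1 and 2 |
| Independent, fixed order | $0$ | at least $1/2$ | Cristi and Oren [2024] |
| Independent, fixed order | $o(\ln n)$ | at most $1/2+o(1)$ | Theorem 3 |

*Table 1: Competitive ratios for POT. The second and third rows take the worst case over $n$.*

### 1.2 Related Work

The closest model we know is the duration problem with multiple exchanges of Pearce et al. [2008]. There, a limited number of choices is used to maximize the time spent holding a relatively best object. The objective is ordinal, and there are no contract lengths. Cancellations that carry a fee, instead of being limited in number, were studied for a single selection by Babaioff et al. [2009] and Ekbatani et al. [2024].

In another line of work, several values are selected and only the best one counts [Gilbert and Mosteller, 1966; Assaf and Samuel-Cahn, 2000]. Ezra et al. [2018] obtained exponentially small losses in the prophet and secretary versions. For independent values and $r+1$ selections, Har-Peled et al. [2024] gave a single-threshold policy whose loss is $O(r^{-1/(2e)}e^{-r/e})$, so the exponential rate $1/e$ already appears in their work. For IID values they obtain the much smaller loss $O(r^{-r/5})$; see also Harb [2023]. Theorem 2 shows that this superexponential decay is impossible over time. For the multiple-choice secretary problem, Chan et al. [2015] describe the optimal thresholds, and Grau Ribas and Sánchez Galán [2026] study finite-horizon corrections.

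The coefficient $3/2$ is the logarithmic correction found by Bramson [1978] for branching Brownian motion. In particular, Addario-Berry and Ford [2013] proved that a random recursive tree on $m$ nodes has expected height $e\ln m-\frac32\ln\ln m+O(1)$, which is our formula with $m=1/\varepsilon$. We borrow three tools from this literature: exponential tilting combined with ballot estimates, the restriction to paths that keep away from a barrier [Addario-Berry and Reed, 2009; Aïdékon and Shi, 2010], and a logarithmically bent barrier [Mallein, 2016]. What we add is the hard distribution, the argument that charges an arbitrary online policy along these paths, and a policy that attains the bound.

## 2 Preliminaries

Periods are numbered $1,\dots,n$ in order of arrival. A policy is *free* in period $t$ if no earlier contract covers $t$, and *bound* otherwise. In both cases it observes $X_t\ge0$. A free policy signs $X_t$ for $\tau\in\{1,\dots,n-t+1\}$ periods, starting with period $t$. A bound policy either keeps its contract, or *cancels* it and signs $X_t$ as a free policy would. An *$r$-cancellation policy* is an online policy, possibly randomized, that cancels at most $r$ times in every realization.

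Let $H_t$ be the value held in period $t$, and let $M_t=\max\{X_1,\dots,X_t\}$, so that $H_t\le M_t$. For IID values with a distribution $F$ of finite positive mean, define
$$v_n(\pi,F)=\sum_{t=1}^n\mathbf E[H_t],\qquad E_n(F)=\sum_{t=1}^n\mathbf E[M_t],\qquad \gamma^{(r)}=\inf_{n,F}\ \sup_\pi\frac{v_n(\pi,F)}{E_n(F)},$$
where $\pi$ ranges over $r$-cancellation policies. The case $r=0$ is the usual POT problem. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

Both main proofs use the following estimates. They are of a standard type [Kozlov, 1976; Aïdékon and Shi, 2010], and Appendix A proves them.

**Proposition 1.** *Let $\xi_1,\xi_2,\dots$ be independent standard exponential variables, let $S_m=\sum_{j\le m}(\xi_j-1)$, and let $W$ be either $S$ or $-S$. For every integer $m\ge0$ and every $x\ge0$:*

*(i) $\mathbf P(x+W_j\ge0\text{ for all }j\le m)\le C(1+x)(m+1)^{-1/2}$.*

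*(ii) For $y\ge0$,*
$$\mathbf P\big(x+W_j\ge0\text{ for all }j\le m,\ x+W_m\in[y,y+1]\big)\le C(1+x)(1+y)(m+1)^{-3/2}.$$

*(iii) For $y\in\mathbb R$, the probability that*
$$x+S_j\ge0\text{ for all }j<m,\qquad S_{m-\ell}-S_m\ge-\tfrac32\ln(1+\ell)\text{ for all }\ell\le m,\qquad S_m\in[y-3,y]$$
*is at most $C(1+x)(m+1)^{-3/2}$.*

*(iv) For $m\ge1$, $\mathbf P(S_j\ge0\text{ for all }j\le m,\ S_m\le1)\ge c\,m^{-3/2}$.*

We also use Rényi's [1962] theorem on records. In a sequence of IID continuous variables, the ranks of the successive terms among those seen so far are independent. In particular, the $\ell$-th term is the largest so far with probability $1/\ell$, independently of the relative order of its predecessors.

## 3 Improved Guarantees for a Limited Number of Cancellations

This section proves the following guarantee.

**Theorem 1.** *For every $n\ge1$ and $r\ge0$, there is a randomized comparison-based $r$-cancellation policy such that, for any $n$ non-negative numbers presented in uniformly random order,*
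$$\sum_{t=1}^n\mathbf E[H_t]\ge(1-C\delta_r)\sum_{t=1}^n\mathbf E[M_t].$$
*In particular, $\gamma^{(r)}\ge1-C\delta_r$.*

The last assertion follows by conditioning on the multiset of IID values. We first bound the loss by the number of periods in which the policy is unwilling to upgrade (Lemma 1). We then construct a policy with $O(n\delta_r)$ such periods in expectation (Lemma 2).

### 3.1 Reduction to Closed Periods

Suppose that a policy declares each period *open* or *closed* before seeing its value. Suppose also that whenever period $t$ is open, $H_{t'}\ge X_t$ for all $t'\ge t$. Let $B$ be the number of closed periods among $1,\dots,n$.

**Lemma 1.** *For any $n$ non-negative numbers in uniformly random order,*
$$\sum_{t=1}^n\mathbf E[H_t]\ge\Big(1-\frac{2\,\mathbf E[B]}{n+1}\Big)\sum_{t=1}^n\mathbf E[M_t].$$

*Proof.* Fix $x\ge0$ and call a number *high* if it exceeds $x$. Suppose there are $m\ge1$ high numbers. The first one has expected position $(n+1)/(m+1)$, so
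$$\mathbf E\,\#\{t:M_t>x\}=(n+1)\frac m{m+1}\ge\frac{n+1}2. \tag{1}$$

Let $\sigma$ be the first open period with a high value, or $n+1$ if there is none. Let $m_t$ count the high values after period $t$. For $0\le t\le n$, define
$$Y_t=\sigma\ \text{ if }\sigma\le t,\qquad Y_t=t+\frac{n-t+1}{m_t+1}\ \text{ otherwise}.$$
Then $Y_0=(n+1)/(m+1)$ and $Y_n=\sigma$.

Condition on a history before period $t$ with $\sigma\ge t$, and write $N=n-t+1$ and $m'=m_{t-1}$. The value $X_t$ is high with probability $m'/N$. If $t$ is open, the conditional mean of $Y_t$ is
$$t+\Big(1-\frac{m'}N\Big)\frac N{m'+1}=t-1+\frac{N+1}{m'+1}=Y_{t-1}.$$
If $t$ is closed, the mean has the additional term $(m'/N)(N/m')=1$ when $m'\ge1$, and no additional term when $m'=0$. Hence $\mathbf E[\sigma]\le(n+1)/(m+1)+\mathbf E[B]$.

Since $H_t>x$ for all $t\ge\sigma$, it follows from (1) that
$$\mathbf E\,\#\{t:H_t>x\}\ge(n+1)\frac m{m+1}-\mathbf E[B]\ge\Big(1-\frac{2\,\mathbf E[B]}{n+1}\Big)\mathbf E\,\#\{t:M_t>x\}.$$
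When $m=0$, both counts are zero. Integrating over $x$ proves the lemma. ∎

### 3.2 The Policy

The policy accepts successive records as long as they do not arrive too quickly. When they do, it pauses and restarts from a larger sample. The permitted speed is given by the schedule
$$\beta_j=-\tfrac32\ln(r-j+1),\qquad \theta_j=\ln n+\frac{\beta_j-(r-j)}e,\qquad j=0,\dots,r.$$
Note that $e^{\theta_0}=n\delta_r$ and $e^{\theta_r}=n$. Let $K>0$ be an absolute constant, fixed in Section 3.3. Ties between values are broken by independent uniform tags.

The policy runs rounds $0,\dots,r$, and each round ends when a value is *picked*. Before the first pick, it signs one-period contracts. It signs the first pick until period $n$. At each later pick that beats the value held, it cancels and signs the pick until period $n$. Thus it cancels at most $r$ times, and from the first pick on it holds the best pick so far.

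The policy maintains a *pool* of observed values and a real *clock* $z$. There are two kinds of rounds.

* **Restart round $j$.** Let $n_j=\lfloor e^{\theta_j+K}\rfloor$. Begin a trial by emptying the pool, and then add each arriving value to it. Pick the first value that comes after the first $n_j$ members and is the largest in the pool. If $n_j\ge1$ and the pool reaches size $2n_j$ without a pick, begin a new trial. At the pick, set $z=\theta_j+K$.

* **Regular round $j$.** Keep the pool, add each arriving value to it, and pick the first one that is the largest in the pool. Suppose the pool grew from size $N$ to size $N'$. Draw $\zeta$ from the standard exponential law conditioned on $\lfloor Ne^\zeta\rfloor+1=N'$, and add $\zeta$ to $z$.

We say that round $j$ *falls short* if $z<\theta_j$ at its end. Round $0$ is a restart round. For $j<r$, round $j+1$ is a restart round if round $j$ falls short, and is regular otherwise.

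The periods of regular rounds are open, as is the single period of a restart round with $n_j=0$. All other periods, including those after round $r$, are closed. A value that arrives in an open period is either picked or is no larger than the previous pick. Lemma 1 therefore applies, and Theorem 1 follows from the next lemma.

**Lemma 2.** *For a suitable absolute constant $K$, this policy satisfies $\mathbf E[B]\le Cn\delta_r$.*

### 3.3 Proof of Lemma 2

Only relative order matters, so we may take the values to be IID uniform. We continue the sequence beyond period $n$, so that every round is completed. We use three facts.

First, in a regular round, $\mathbf P(N'>\ell)=N/\ell$ for integers $\ell\ge N$, given the lengths and clock values of the earlier trials and rounds. For a standard exponential $\zeta$, we also have $\mathbf P(\lfloor Ne^\zeta\rfloor+1>\ell)=N/\ell$. Hence the clock increments of regular rounds are independent standard exponential variables.

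Second, a trial with $n_j\ge1$ succeeds with probability $1/2$ and lasts at most $2n_j$ periods. A restart round $j$ therefore has at most $4e^{\theta_j+K}$ closed periods in expectation. This also holds when $n_j=0$.

Third, by induction, the pool has at least $e^z$ members at the end of every round. If round $r$ does not fall short, it therefore ends no earlier than period $n$. If it does fall short, at most $n=e^{\theta_r}$ closed periods follow.

Put $b_0=1$, and let $b_{j+1}$ be the probability that round $j$ falls short. For $j\le r$, $b_j$ is then the probability that round $j$ is a restart round. With the conventions $\theta_{r+1}=\theta_r$ and $\beta_{r+1}=0$, the last two facts give
$$\mathbf E[B]\le4e^K\sum_{j=0}^{r+1}b_je^{\theta_j}. \tag{2}$$

For $i<j\le r$, let $p_{ij}$ be the probability that $j$ is the first round after $i$ to fall short, given that $i$ is a restart round. A restart round never falls short. Decomposing according to the latest restart gives
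$$b_{j+1}=\sum_{i<j}b_i\,p_{ij}. \tag{3}$$

**Claim 1.** *With $\rho=C(1+K)e^{-(e-1)K}$, where $C$ does not depend on $K$,*
$$p_{ij}\,e^{\theta_j-\beta_j}\le\rho\,(j-i+1)^{-3/2}\,e^{\theta_i-\beta_i}.$$

*Proof.* Let $m=j-i$, let $\zeta_1,\dots,\zeta_m$ be independent clock increments, and put
$$S_\ell=\sum_{h\le\ell}(e\zeta_h-1),\qquad y_\ell=\beta_{i+\ell}-\beta_i-eK.$$
After $\ell$ regular rounds, the clock equals $\theta_i+K+(S_\ell+\ell)/e$. This is at least $\theta_{i+\ell}$ exactly when $S_\ell\ge y_\ell$. So $p_{ij}$ is the probability of
$$A=\{S_\ell\ge y_\ell\text{ for }0\le\ell<m,\ \ S_m<y_m\}.$$

We have $y_\ell\ge-eK$ and $y_{m-\ell}-y_m=\beta_{j-\ell}-\beta_j\ge-\frac32\ln(1+\ell)$. On $A$, we also have
$$S_m\ge S_{m-1}-1\ge y_m-\tfrac32\ln2-1\ge y_m-3.$$
Thus $A$ is contained in the event of Proposition 1(iii), with $x=eK$ and $y=y_m$.

Let $\mathbf Q$ be the law under which the variables $e\zeta_h$ are independent standard exponentials. Then $\mathbf Q(A)\le C(1+K)(m+1)^{-3/2}$. On $A$ we have $\sum_h\zeta_h<\theta_j-\theta_i-K$. Since $e(\theta_j-\theta_i)-m=\beta_j-\beta_i$, it follows that on $A$,
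$$\frac{d\mathbf P}{d\mathbf Q}=\exp\Big((e-1)\sum_h\zeta_h-m\Big)\le\exp\big((\beta_j-\beta_i)-(\theta_j-\theta_i)-(e-1)K\big).$$
Multiplying the two bounds proves the claim. ∎

Fix $K$ so that $\rho\le1/30$, and set $u_j=b_j\,e^{(\theta_j-\beta_j)-(\theta_0-\beta_0)}$. The sequence $\theta_j-\beta_j$ increases by at most $1/e<\ln2$ at each step. By (3) and Claim 1,
$$u_0=1,\qquad u_{j+1}\le2\rho\sum_{i<j}u_i\,(j-i+1)^{-3/2}.$$
One of $i+1$ and $j-i+1$ is at least $(j+2)/2$, and $2^{5/2}\sum_{\ell\ge1}\ell^{-3/2}<15$. Hence
$$\sum_{i=0}^j(i+1)^{-3/2}(j-i+1)^{-3/2}\le15\,(j+2)^{-3/2}. \tag{4}$$
Induction now gives $u_j\le(j+1)^{-3/2}$ for all $j\le r+1$. Using (4) again,
$$\sum_{j=0}^{r+1}b_je^{\theta_j}=e^{\theta_0}\sum_{j=0}^{r+1}u_je^{\beta_j-\beta_0}\le n\delta_r\,(r+1)^{3/2}\cdot16\,(r+2)^{-3/2}\le16\,n\delta_r.$$
Together with (2), this proves Lemma 2 and Theorem 1. ∎

## 4 Tightness via a Change of Measure

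We now show that Theorem 1 is optimal up to its constant, even when the distribution is known.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for every $r\ge0$ and every $n\ge C/\delta_r$, there is a distribution $F$ on $[0,1]$ for which every $r$-cancellation policy $\pi$ satisfies*
$$E_n(F)-v_n(\pi,F)\ge c\,n\,\delta_r\ge c\,\delta_r\,E_n(F).$$

Since $e\ln(1/\delta_r)=r+\frac32\ln(r+1)$, the two theorems give the following.

**Corollary 1.** *We have $1-\gamma^{(r)}=\Theta(\delta_r)$. As $\varepsilon\to0$, the smallest $r$ with $\gamma^{(r)}\ge1-\varepsilon$ is $e\ln(1/\varepsilon)-\frac32\ln\ln(1/\varepsilon)+O(1)$.*

The proof of Theorem 2 has three steps. We first charge the policy for each record at which it does not cancel (Lemma 3). We then tilt the law so that long runs of records become likely (Lemma 4). Finally, we find enough runs of $r+2$ records along which every such charge is large (Lemma 5).

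### 4.1 The Hard Instance

Throughout this section, let
$$k=r+2,\qquad s=\frac{k^{3/(2k)}}e,\qquad L=s(k+1).$$
Since $(\ln k)/k\le1/e$, we have $1/e\le s\le2/3$. Expanding the exponential gives $L=k/e+\frac3{2e}\ln k+O(1)$, so
$$c\,\delta_r\le e^{-L}\le C\delta_r. \tag{5}$$
Let $\eta\in(0,1/2]$ be an absolute constant, fixed in Lemma 5, and put $a=\ln(\eta n)-L$. The assumption $n\ge C/\delta_r$ is used only to ensure that $a\ge1$.

Define
$$w(u)=\frac1{4\,(1+\min\{u,\,k+1-u\})^2}\quad\text{for }0\le u\le k+1,$$
and $w(u)=0$ for $u>k+1$. Then $\int w\le1/2$. Define the non-decreasing function
$$f(z)=0\ \text{ for }z\le a,\qquad f(z)=\frac12+\int_0^{(z-a)/s}w(u)\,du\ \text{ for }z>a.$$
The instance is $X_t=f(Z_t)$, where $Z_1,Z_2,\dots$ are independent standard exponential variables. Its values lie in $[0,1]$, so $E_n(F)\le n$.

Fix an $r$-cancellation policy, and write $\mathrm{Loss}=E_n(F)-v_n(\pi,F)$. Let $\mathcal H_t$ be generated by $Z_1,\dots,Z_t$ and the random seed of the policy.

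Put $t_0=0$ and $z_0=a$. For $i\ge1$, let $t_i$ be the first $t$ with $Z_t>z_{i-1}$, and let $z_i=Z_{t_i}$. These record times may exceed $n$. Given $\mathcal H_{t_{i-1}}$, the wait $t_i-t_{i-1}$ is geometric with mean $e^{z_{i-1}}$, and $z_i-z_{i-1}$ is an independent standard exponential variable.

For $2\le i\le k$, let $\Delta_i=f(z_i)-f(z_{i-1})\le1/2$, and define
$$A_i=\{t_i\le n/2,\ \ e^{z_{i-1}}\le n/2,\ \text{ and the policy does not cancel in period }t_i\}.$$

**Lemma 3.** $\displaystyle \mathrm{Loss}\ge\frac14\sum_{i=2}^k\mathbf E\big[e^{z_{i-1}}\Delta_i\mathbf 1_{A_i}\big].$

*Proof.* Split $A_i$ into $A_i'$, where the policy is free in period $t_i$, and $A_i''$, where it is bound. We bound the loss once for each family.

*The policy is free.* For $t\le n$, let $J_{i,t}$ indicate that $t_{i-1}<t\le t_i$ and the policy is free in period $t$. This indicator is $\mathcal H_{t-1}$-measurable. When it equals one, $H_t=X_t$, and $M_t\ge1/2$ because $i\ge2$. Also, $\mathbf P(X_t=0)=1-e^{-a}\ge1/2$. For each $t$, at most one $J_{i,t}$ is nonzero, so
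$$\mathrm{Loss}\ge\frac14\sum_{i=2}^k\sum_{t\le n}\mathbf E[J_{i,t}].$$
On the other hand,
$$\mathbf E\big[e^{z_{i-1}}\mathbf 1_{A_i'}\big]\le\sum_{t\le n}\mathbf E\big[J_{i,t}\,e^{z_{i-1}}\mathbf 1\{Z_t>z_{i-1}\}\big]=\sum_{t\le n}\mathbf E[J_{i,t}].$$
As $\Delta_i\le1/2$, we obtain $\mathrm{Loss}\ge\frac12\sum_i\mathbf E[e^{z_{i-1}}\Delta_i\mathbf 1_{A_i'}]$.

*The policy is bound.* On $A_i''$, the value $X_{t_i}$ is never signed. Let $t_i+T$ be the first period after $t_i$ with $Z_t>z_{i-1}$. For $t_i\le t<t_i+T$, the only one of $Z_1,\dots,Z_t$ above $z_{i-1}$ is $Z_{t_i}$. So $M_t-H_t\ge\Delta_i$ in each of these periods up to $n$. These intervals are disjoint for different $i$, because $t_i+T\le t_{i+1}$.

Given $\mathcal H_{t_i}$, the variable $T$ is geometric with parameter $q=e^{-z_{i-1}}$. On $A_i''$, there remain $N=n-t_i+1\ge1/q$ periods, and
$$\mathbf E[\min\{T,N\}\mid\mathcal H_{t_i}]=\frac{1-(1-q)^N}q\ge\frac1{2q}.$$
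Hence $\mathrm{Loss}\ge\frac12\sum_i\mathbf E[e^{z_{i-1}}\Delta_i\mathbf 1_{A_i''}]$. Averaging the two bounds proves the lemma. ∎

### 4.2 Tilting the Records

Write $\mathcal R_i=\mathcal H_{t_i}$. The next construction and Lemma 4 use only that $z_0$ is constant, that $z_i$ is $\mathcal R_i$-measurable, and that $z_i-z_{i-1}$ is a standard exponential variable independent of $\mathcal R_{i-1}$.

For $i\le k$, put $\xi_i=(z_i-z_{i-1})/s$ and $S_i=\sum_{j\le i}(\xi_j-1)$, so that $z_i=z_0+s(i+S_i)$. The process
$$D_i=\prod_{j\le i}\frac{e^{-\xi_j}}{s\,e^{-s\xi_j}}=k^{-3i/(2k)}\,e^{z_i-z_0-S_i}$$
is a martingale of mean one. Define $\mathbf Q$ by $d\mathbf Q=D_k\,d\mathbf P$. Under $\mathbf Q$, each $\xi_i$ is a standard exponential variable independent of $\mathcal R_{i-1}$. By Proposition 1(iv), the event
$$G_0=\{S_i\ge0\text{ for all }i\le k,\ \ S_k\le1\}$$
satisfies
$$\mathbf Q(G_0)\ge c\,k^{-3/2}. \tag{6}$$

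The following lemma is where we use that the policy is online. A decision made at the $i$-th record cannot depend on whether the run will be completed.

**Lemma 4.** *For $1\le i\le k$ and $A\in\mathcal R_i$,*
$$\mathbf Q(G_0\cap A)\le C\,k^{-3/2}\,\mathbf E\big[(1+S_i)\,e^{-S_i}\,e^{z_i-z_0}\,\mathbf 1_{A\cap\{S_i\ge0\}}\big].$$

*Proof.* Proposition 1(ii), with $x=S_i$ and $y=0$, gives
$$\mathbf Q(G_0\mid\mathcal R_i)\le C(1+S_i)(k-i+1)^{-3/2}\,\mathbf 1\{S_i\ge0\}.$$
Integrate this over $A$, using that $d\mathbf Q/d\mathbf P=D_i$ on $\mathcal R_i$. It remains to check that $k^{i/k}(k-i+1)\ge k$. This holds at $i=0$ and at $i=k$, and the logarithm of the left side is concave in $i$. ∎

A policy could cheaply skip a record that barely improves on the previous one, or that comes too late. We now remove these possibilities. Let $d_i=\min\{i,k+1-i\}$ and $g_i=\eta\,d_i^2\,e^{-S_{i-1}/4}$, and define
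$$G=G_0\cap\{\xi_i\ge g_i\text{ for all }1\le i\le k\}\cap\{t_k\le n/2\}.$$

**Lemma 5.** *If $\eta$ is a small enough absolute constant, then $\mathbf Q(G)\ge c\,k^{-3/2}$.*

We prove this lemma in Section 4.3, after deducing the theorem.

*Proof of Theorem 2.* On $G$, we have $t_k\le n/2$ and $e^{z_k}\le e^{a+L}\le n/2$. The policy cannot cancel in all of the $r+1$ periods $t_2,\dots,t_k$. Therefore $G\subseteq\bigcup_{i=2}^kA_i$.

The sequence $i+S_i$ is increasing, so $G$ is also contained in each of the events
$$U_i=\{S_{i-1}\ge0,\ \ S_i\ge0,\ \ i+S_i\le k+1,\ \ \xi_i\ge g_i\}\in\mathcal R_i.$$
Hence $\mathbf Q(G)\le\sum_{i=2}^k\mathbf Q(G_0\cap A_i\cap U_i)$. By Lemmas 4 and 5,
$$c\,e^a\le\sum_{i=2}^k\mathbf E\big[(1+S_i)\,e^{-S_i}\,e^{z_i}\,\mathbf 1_{A_i\cap U_i}\big]. \tag{7}$$

We compare each term with the corresponding term of Lemma 3. On $U_i$, we have $\xi_i\le S_i+1$. Since $s\le2/3$,
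$$(1+S_i)\,e^{-S_i}\,e^{z_i}\le2\,e^{z_{i-1}}(1+S_i)\,e^{-S_i/3}. \tag{8}$$

Also on $U_i$, $\Delta_i$ is the integral of $w$ over an interval of length $\xi_i$ contained in $[i-1,i+S_i]\subseteq[0,k+1]$. On that interval,
$$1+\min\{u,k+1-u\}\le2+d_i+S_i\le3d_i(1+S_i).$$
Using $\xi_i\ge g_i$ and $S_{i-1}\le S_i+1$, we get
$$\Delta_i\ge\frac{\xi_i}{36\,d_i^2(1+S_i)^2}\ge\frac{\eta\,e^{-(S_i+1)/4}}{36\,(1+S_i)^2}. \tag{9}$$

The function $(1+x)^3e^{-x/12}$ is bounded on $[0,\infty)$. So (8) and (9) show that $(1+S_i)e^{-S_i}e^{z_i}\le C\,e^{z_{i-1}}\Delta_i$ on $U_i$. By (7), Lemma 3 and (5),
$$\mathrm{Loss}\ge c\,e^a=c\,\eta\,n\,e^{-L}\ge c\,n\,\delta_r.\qquad∎$$

### 4.3 Proof of Lemma 5

In this proof, the constants do not depend on $\eta$.

**Small increments.** We have $1+S_i\le(1+S_{i-1})(1+\xi_i)$. Applying Proposition 1(ii) to the last $k-i$ steps gives
$$\mathbf Q(G_0,\ \xi_i<g_i)\le C(k-i+1)^{-3/2}\,\mathbf E_{\mathbf Q}\big[(1+S_{i-1})(1+\xi_i)\,\mathbf 1\{\xi_i<g_i,\ S_j\ge0\text{ for all }j<i\}\big].$$
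For every $g>0$, we have $\int_0^g(1+x)e^{-x}\,dx\le\min\{g,2\}\le2g^{1/8}$. Integrate out $\xi_i$ with this bound. Then apply Proposition 1(ii) to the first $i-1$ steps, for each range $S_{i-1}\in[y,y+1]$. The expectation is at most
$$C\,\eta^{1/8}d_i^{1/4}\,i^{-3/2}\sum_{y=0}^\infty(1+y)^2e^{-y/32}\le C\,\eta^{1/8}d_i^{1/4}\,i^{-3/2}.$$
Since $i(k-i+1)\ge d_ik/2$,
$$\sum_{i=1}^k\mathbf Q(G_0,\ \xi_i<g_i)\le C\eta^{1/8}k^{-3/2}\sum_{i=1}^kd_i^{-5/4}\le C\eta^{1/8}k^{-3/2}. \tag{10}$$

**Late records.** The density $D_k$ depends only on $z_1,\dots,z_k$. The conditional law of the waits given these levels is therefore the same under $\mathbf Q$ as under $\mathbf P$, and
$$\mathbf E_{\mathbf Q}[t_k\mid z_1,\dots,z_k]=\sum_{m=1}^ke^{z_{k-m}}.$$
Let $V_m=\xi_{k-m+1}+\dots+\xi_k$. On $G_0$, we have $e^{z_{k-m}}\le\eta n\,e^{-sV_m}$ and $S_{k-m}\le m+1$. Under $\mathbf Q$, the variable $V_m$ is independent of the first $k-m$ steps, and $\mathbf E_{\mathbf Q}[e^{-sV_m}]=(1+s)^{-m}$. Proposition 1(ii) then gives
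$$\mathbf E_{\mathbf Q}\big[e^{z_{k-m}}\mathbf 1_{G_0}\big]\le C\eta n\,(1+s)^{-m}\,m^2\,(k-m+1)^{-3/2}\le C\eta n\,(1+1/e)^{-m}\,m^{7/2}\,k^{-3/2},$$
where the last step uses $m(k-m+1)\ge k$. Summing over $m$ and applying Markov's inequality,
$$\mathbf Q(G_0,\ t_k>n/2)\le C\eta\,k^{-3/2}. \tag{11}$$
For small enough $\eta$, the bounds (10) and (11) add up to at most half of the bound (6). ∎

### 4.4 The Secretary Problem with Several Choices

In the problem of Gilbert and Mosteller [1966], $n$ distinct items arrive in uniformly random order. An online comparison-based rule selects at most $r+1$ of them, and it fails if the best item is not selected. Let $\varphi_{n,r}$ be the smallest failure probability.

**Corollary 2.** *We have $\varphi_{n,r}\le C\delta_r$ for all $n$, and $\varphi_{n,r}\ge c\,\delta_r$ for $n\ge C(r+1)/\delta_r$.*

*Proof.* For the upper bound, select the picks of the policy in Section 3.2. The best item is picked if it arrives in an open period. Whether period $t$ is closed depends only on the seed and on the relative order of the first $t-1$ items. It is therefore independent of the event that the best item arrives at $t$. The failure probability is at most $\mathbf E[B]/n\le C\delta_r$.

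For the lower bound, take IID uniform items and continue the sequence beyond $n$. Let $N_0=\lfloor ne^{-L}/2\rfloor$. By (5) and the assumption on $n$, we have $N_0\ge k$. Let $N_1<N_2<\cdots$ be the record times after $N_0$. As in a regular round, draw independent standard exponential variables $\zeta_i$ with $N_i=\lfloor N_{i-1}e^{\zeta_i}\rfloor+1$.

Put $z_i=\ln N_0+\zeta_1+\dots+\zeta_i$. Let $\mathcal R_i$ be generated by the seed of the rule, by $\zeta_1,\dots,\zeta_i$, and by the relative order of the first $N_i$ items. Then (6) and Lemma 4 apply to these objects.

By induction, $1\le N_ie^{-z_i}\le1+i/N_0\le2$ for $i\le k$. On $G_0$, we thus have $N_k\le2N_0e^L\le n$. The rule has only $k-1$ choices, so $G_0$ is covered by the events
$$\tilde A_i=\{N_i\le n\text{ and item }N_i\text{ is not selected}\}\in\mathcal R_i,\qquad1\le i\le k.$$
Given $\mathcal R_i$, a record at time $N_i\le n$ is the best of the $n$ items with probability $N_i/n$. Since $(1+x)e^{-x}\le1$, the failure probability is at least
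$$\sum_{i=1}^k\mathbf E\Big[\frac{N_i}n\mathbf 1_{\tilde A_i}\Big]\ge\frac{N_0}n\sum_{i=1}^k\mathbf E\big[e^{z_i-z_0}\mathbf 1_{\tilde A_i}\big]\ge c\,\frac{N_0}n\,k^{3/2}\,\mathbf Q(G_0)\ge c\,\delta_r.\qquad∎$$

## 5 Hardness for Non-Identical Distributions

If the distributions differ and their order is fixed, the classical two-value example for the ratio $1/2$ can be repeated on many time scales. A small budget of cancellations then affects only a small fraction of the copies.

**Theorem 3.** *Let $d\ge2$ and $r\ge0$ be integers, and let $n\ge2\,d^{\,2d^2(r+1)}$. There are independent non-negative values $X_1,\dots,X_n$, with known distributions, on which every $r$-cancellation policy has competitive ratio at most $\frac12+\frac2{d-1}$. In particular, if $r=o(\ln n)$, the worst-case ratio is at most $\frac12+o(1)$.*

*Proof.* Let $J=d^2(r+1)$. Use consecutive blocks $j=1,\dots,J$ of lengths $\ell_j=d^{2(J-j+1)}$, preceded by enough zeros to make $n$ periods. The first value of block $j$ is $1/\ell_j$. The second is $d/\ell_j$ with probability $1/d$, and zero otherwise. All other values are zero.

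In block $j$, the prophet earns at least $(1-1/\ell_j)(2-1/d)\ge2-2/d$ in expectation.

Let $\phi_j$ be the probability that the policy is free in the second period of block $j$, and let $\kappa_j$ be the probability that it cancels in that period. Its expected earnings during the block come from three sources.

* Values from earlier blocks are at most $1/(d\ell_j)$, so they contribute at most $1/d$.
* The first value is held for at most one period if the policy is free in the second period. It contributes at most $1/\ell_j+1-\phi_j$.
* The second value is independent of whether the policy is free when it arrives. It contributes at most $d(\phi_j/d+\kappa_j)$.

The sum is at most $1+2/d+d\kappa_j$. Since $\sum_j\kappa_j\le r$, the policy earns at most $J(1+2/d)+dr\le J(1+3/d)$ in total. Its ratio is at most
$$\frac{d+3}{2d-2}=\frac12+\frac2{d-1}.\qquad∎$$

## References

* A. Abels, E. Pitschmann, and D. Schmand. Prophet inequalities over time. *EC*, 2023.
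* L. Addario-Berry and K. Ford. Poisson–Dirichlet branching random walks. *Ann. Appl. Probab.*, 23:283–307, 2013.
* L. Addario-Berry and B. Reed. Minima in branching random walks. *Ann. Probab.*, 2009.
* E. Aïdékon and Z. Shi. Weak convergence for the minimal position in a branching random walk: a simple proof. *Period. Math. Hungar.*, 2010.
* D. Assaf and E. Samuel-Cahn. Simple ratio prophet inequalities for a mortal with multiple choices. *J. Appl. Probab.*, 2000.
* M. Babaioff, J. Hartline, and R. Kleinberg. Selling ad campaigns: online algorithms with cancellations. *EC*, 2009.
* M. Bramson. Maximal displacement of branching Brownian motion. *Comm. Pure Appl. Math.*, 1978.
* T.-H. H. Chan, F. Chen, and S. H.-C. Jiang. Revealing optimal thresholds for generalized secretary problem via continuous LP. *SODA*, 2015.
* J. Correa, P. Foncea, R. Hoeksma, T. Oosterwijk, and T. Vredeveld. Posted price mechanisms and optimal threshold strategies for random arrivals. *Math. Oper. Res.*, 2021.
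* A. Cristi and S. Oren. Planning against a prophet: a graph-theoretic framework for making sequential decisions. arXiv:2406.13911, 2024.
* D. Denisov, A. Sakhanenko, and V. Wachtel. First-passage times for random walks with nonidentically distributed increments. *Ann. Probab.*, 2018.
* F. Ekbatani, R. Niazadeh, P. Nuti, and J. Vondrák. Prophet inequalities with cancellation costs. *STOC*, 2024.
* T. Ezra, M. Feldman, and I. Nehama. Prophets and secretaries with overbooking. *EC*, 2018.
* J. Gilbert and F. Mosteller. Recognizing the maximum of a sequence. *J. Amer. Statist. Assoc.*, 1966.
* J. M. Grau Ribas and R. Sánchez Galán. Second-order threshold and value asymptotics in multiple-stopping secretary problems. arXiv:2611.19541, 2026.
* S. Har-Peled, E. Harb, and V. Livanos. Oracle-augmented prophet inequalities. arXiv:2404.11853, 2024.
* E. Harb. New prophet inequalities via Poissonization and sharding. arXiv:2307.00971, 2023.
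* T. Hill and R. Kertz. Comparisons of stop rule and supremum expectations of i.i.d. random variables. *Ann. Probab.*, 1982.
* R. Kertz. Stop rule and supremum expectations of i.i.d. random variables: a complete comparison by conjugate duality. *J. Multivariate Anal.*, 1986.
* M. V. Kozlov. On the asymptotic behavior of the probability of non-extinction for critical branching processes in a random environment. *Theory Probab. Appl.*, 1976.
* U. Krengel and L. Sucheston. Semiamarts and finite values. *Bull. Amer. Math. Soc.*, 1977.
* B. Mallein. Asymptotic of the maximal displacement in a branching random walk. *Graduate J. Math.*, 2016.
* C. Pearce, K. Szajowski, and M. Tamaki. The duration problem with multiple exchanges. arXiv:0812.3765, 2008.
* S. Perez-Salazar and V. Verdugo. Optimal guarantees for online selection over time. arXiv:2408.11224, 2024.
* A. Rényi. Théorie des éléments saillants d'une suite d'observations. *Ann. Fac. Sci. Univ. Clermont-Ferrand*, 1962.
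* E. Samuel-Cahn. Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Ann. Probab.*, 1984.

## A Proofs Deferred from Section 2

*Proof of Proposition 1.* For $m\ge1$, the variable $S_m+m$ has the gamma density $u^{m-1}e^{-u}/(m-1)!$. By Stirling's formula, the density of $S_m$ is at most $Cm^{-1/2}$ everywhere and at least $cm^{-1/2}$ on $[0,1]$. Moreover,
$$\mathbf E[W_m^+]=\frac{m^me^{-m}}{(m-1)!}\ge c\sqrt m.$$
Parts (i)–(iii) are trivial for $m<3$, so in those parts we assume $m\ge3$.

**(i)** We use a correlation argument as in Denisov et al. [2018]. Let $\sigma$ be the first $j$ with $x+W_j<0$. If $W=S$, the undershoot $-(x+W_\sigma)$ is at most $1$. If $W=-S$, it is a standard exponential variable given $\sigma$. In both cases, optional stopping at $\min\{\sigma,m\}$ gives
$$\mathbf E\big[(x+W_m)\mathbf 1\{\sigma>m\}\big]\le x+1.$$
Both $\mathbf 1\{\sigma>m\}$ and $W_m^+$ are non-decreasing functions of the independent increments of $W$. Also, $W_m^+\le x+W_m$ when $\sigma>m$. Harris's inequality therefore gives $\mathbf P(\sigma>m)\,\mathbf E[W_m^+]\le x+1$, which proves (i).

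**(ii)** Let $h=\lfloor m/3\rfloor$. The event requires $x+W_j\ge0$ for $j\le h$. It also requires $y+1+(W_{m-\ell}-W_m)\ge0$ for $\ell\le h$, and this reversed walk has the law of $-W$. The two requirements involve the first $h$ and the last $h$ increments, respectively. By (i), they hold together with probability at most $C(1+x)(1+y)/m$. Given these increments, the sum of the other $m-2h\ge m/3$ increments must lie in an interval of length one. This has probability at most $Cm^{-1/2}$.

**(iii)** We first show that
$$\mathbf P\big(S_\ell\le\tfrac32\ln(1+\ell)\text{ for all }\ell\le h\big)\le C(h+1)^{-1/2}. \tag{12}$$
Suppose this event occurs and the maximum of $S_0,\dots,S_h$ is attained at $p$. The walk $(S_p-S_{p-\ell})_{\ell\le p}$ is then non-negative and ends at a height of at most $\frac32\ln(1+p)$. The walk $(S_p-S_{p+\ell})_{\ell\le h-p}$ is also non-negative. For fixed $p$, these two walks are independent. By (ii) and (i), the probability in (12) is at most
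$$C\sum_{p=0}^h\frac{\ln^2(p+2)}{(p+1)^{3/2}\,(h-p+1)^{1/2}}.$$
Splitting the sum at $p=h/2$ proves (12). Now repeat the proof of (ii). Use (i) for the first $h$ increments, (12) for the last $h$ increments in reverse order, and an interval of length three for the sum of the others.

**(iv)** Suppose that $S_m\in[0,1]$. Shift the increments cyclically so that they begin just after a minimum of $S_0,\dots,S_m$. All partial sums of the shifted sequence are non-negative, and its total is unchanged. The $m$ cyclic shifts have the same law, so the probability in (iv) is at least $\mathbf P(S_m\in[0,1])/m\ge c\,m^{-3/2}$. ∎
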